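# Why Proportional Payment? Sharing Rules and Participation in the Nash Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fractional approval-based committee election, the supporters of a popular candidate may together be willing to pay more than the candidate costs. The Nash core of Goel, Jiang and Zhou divides the cost in proportion to willingness to pay. Other divisions, such as equal shares, also give equilibria in the core. We ask whether the choice matters.

We prove a dichotomy for continuous, anonymous and monotone sharing rules, on elections where each voter approves more candidates than there are seats. Suppose a voter withdraws and takes her share of the seats with her. Under proportional sharing, her utility rises by a factor of at most $5/4$, and this constant is tight. Under every non-proportional rule the factor is unbounded, however one chooses among equilibria.

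We also prove a converse to the recent theorem of Aktaş and Kroer that Nash core utilities are unique. Under every non-proportional continuous and anonymous rule, monotone or not, two equilibria of one election can give a voter utilities that differ by an arbitrarily large factor.

## 1 Introduction

Markets are a standard route to fair committees. Voters receive equal budgets and jointly buy the candidates they approve, and the resulting *Lindahl equilibria* lie in the core (Foley 1970; Fain et al. 2016). Because a candidate can be bought only once, there may be many equilibria. They differ in who pays for the popular candidates, and hence in who has money left for the others.

Goel et al. (2026) choose among these equilibria by requiring *proportional payment*, and call the result the *Nash core*. They motivate the requirement by a symmetric example, which any anonymous division of costs would handle equally well. This suggests a question that does not seem to have been asked: *is there a property of the elected committee that forces payments to be proportional?* We give two such properties. One concerns participation, and the other uniqueness.

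### 1.1 Model and the Nash Core

An election $\mathcal E$ has a set $N$ of $n$ voters, a set $C$ of $m$ candidates, non-empty ballots $A_v\subseteq C$, and a committee size $k>0$. Let $N_c$ be the set of voters who approve $c$. All committees are fractional: a committee is a vector $x\in[0,1]^m$, and it gives voter $v$ utility $u_v(x)=\sum_{c\in A_v}x_c$.

Each candidate costs one, and each voter has budget $b=k/n$. A committee $x$ with $\|x\|_1\le k$ is in the *core* if no non-empty $S\subseteq N$ has a committee $y$ with $\|y\|_1\le b|S|$ and $u_v(y)>u_v(x)$ for all $v\in S$.

**Definition 1** (Nash core; Goel et al. 2026). A committee $x$ is a *Nash core solution* if there are weights $w\in(0,1]^m$ such that:

- $w_c=1$ whenever $x_c<1$;
- $x$ maximizes $\sum_v\log\sum_{c\in A_v}w_cz_c$ over all $z\ge0$ with $\|z\|_1\le k$.

### 1.2 Sharing Rules

In the market, voter $v$ has a *bid* $\alpha_v>0$, the most she will pay for one unit of an approved candidate. Bids are determined by the equilibrium and are not reported. Write $\alpha(S)=\sum_{v\in S}\alpha_v$. When the total bid $\alpha(N_c)$ exceeds one, the cost of $c$ has to be divided.

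**Definition 2** (sharing rule). A *sharing rule* $\sigma$ maps each vector $a\in(0,\infty)^r$ with $\sum_ja_j\ge1$, for each $r\geq 1$, to shares with $0\le\sigma_j(a)\le a_j$ and $\sum_j\sigma_j(a)=1$. We always require $\sigma$ to be continuous and anonymous (permuting the bids permutes the shares). The rule is

- *monotone* if raising one bid never raises another voter's share;
- *proportional* if $\sigma(a)=a/\sum_ja_j$ whenever all $a_j\le1$.

Every rule has $\sigma(a)=a$ when $\sum_ja_j=1$. Examples of monotone, non-proportional rules are equal shares, $\sigma_j=\min\{a_j,\lambda\}$, and equal discounts, $\sigma_j=\max\{a_j-\lambda,0\}$. In both, $\lambda$ is chosen so that the shares sum to one.

**Definition 3** ($\sigma$-equilibrium). Given bids $\alpha$ and $c\in A_v$, let $\pi_{vc}$ be the share of $v$ in $\sigma((\alpha_u)_{u\in N_c})$ if $\alpha(N_c)\ge1$, and let $\pi_{vc}=\alpha_v$ otherwise. A committee $x$ is a *$\sigma$-equilibrium* with bids $\alpha$ if:

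- (Selection) $x_c=1$ when $\alpha(N_c)>1$, and $x_c=0$ when $\alpha(N_c)<1$;
- (Budget) $\sum_{c\in A_v}\pi_{vc}x_c=b$ for every voter $v$.

Summing the budget equations gives $\|x\|_1=k$. We call $c$ *funded* if $x_c>0$.

For $\sigma(a)=a/\sum_j a_j$, the prices are $\pi_{vc}=\alpha_vw_c$ with $w_c=1/\max\{1,\alpha(N_c)\}$. Definition 3 is then the proportional payment of Goel et al. (2026). By their Theorem 1, its equilibria are exactly the Nash core solutions.

**Example 1.** Let $n=k=3$. One candidate is approved by everybody, four by $v_1$ alone, and four by $v_2$ and $v_3$. The bids $(1,\frac12,\frac12)$ support an equilibrium under every rule. Proportional sharing divides the common candidate as $(\frac12,\frac14,\frac14)$ and gives utilities $(\frac32,\frac52,\frac52)$. Equal shares divides it as $(\frac13,\frac13,\frac13)$ and gives utilities $(\frac53,\frac73,\frac73)$.

### 1.3 Withdrawal

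For $M\subsetneq N$, let $\mathcal E-M$ be the election with the same candidates, voters $N\setminus M$, and committee size $k-b|M|$. The voters in $M$ have *withdrawn* with their money, as donors might from a common fund, and the other budgets are unchanged. We write $\mathcal E-i$ when $M=\{i\}$.

A voter who withdraws still benefits from the candidates that the others select. We measure how much better off she can be than if she had contributed.

### 1.4 Our Results

Call an election *ample* if $|A_v|>k$ for every voter. Withdrawal preserves this property. In an equilibrium of an ample election, each voter approves a candidate that is not fully selected, so all bids are at most one. This is why the definition of a proportional rule ignores larger bids.

Core stability does not distinguish between sharing rules.

**Proposition 1.** *For every sharing rule $\sigma$, each $\sigma$-equilibrium is in the core, and each ample election has a $\sigma$-equilibrium.*

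In the Nash core, withdrawal can be profitable, but only by a limited amount.

**Theorem 2.** *Let $\emptyset\ne M\subsetneq N$, and let $x$ and $x'$ be Nash core solutions of $\mathcal E$ and $\mathcal E-M$. Then some $i\in M$ has $u_i(x')\le\frac54u_i(x)$. The constant cannot be lowered, even for a single withdrawing voter in an ample election, and however the solutions are chosen.*

Our main result is that no such limit survives any monotone departure from proportionality.

**Theorem 3.** *Let $\sigma$ be a monotone, non-proportional sharing rule. For every $\Gamma$, there are an ample election $\mathcal E$ with $k=n$ and a voter $i$ such that*
$$u_i(x')>\Gamma\, u_i(x)$$
*for every $\sigma$-equilibrium $x$ of $\mathcal E$ and every $\sigma$-equilibrium $x'$ of $\mathcal E-i$. The same holds if the committee size stays at $k$ when $i$ leaves.*

Aktaş and Kroer (2026) proved that Nash core utilities are unique. For other rules they are not even approximately unique.

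**Theorem 4.** *Let $\sigma$ be any non-proportional sharing rule. For every integer $\Gamma\ge2$, some ample election with $k=n$ has $\sigma$-equilibria $x,x'$ and a voter $i$ with $u_i(x)=\Gamma\,u_i(x')>0$.*

A *$\sigma$-selection* is a voting rule $f$ that picks a $\sigma$-equilibrium in each ample election. Its *withdrawal ratio* is the supremum of $u_i(f(\mathcal E-i))/u_i(f(\mathcal E))$ over ample elections with $n\geq 2$ and voters $i$. Together, the theorems characterize proportional payment.

**Corollary 5.** *For a monotone sharing rule $\sigma$, the following are equivalent:*

1. *$\sigma$ is proportional;*
2. *some $\sigma$-selection has a finite withdrawal ratio;*
3. *every $\sigma$-selection has withdrawal ratio exactly $5/4$;*
4. *in each ample election, all $\sigma$-equilibria give the same utilities.*

*The equivalence of 1 and 4 does not need monotonicity.*

### 1.5 Related Work

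#### 1.5.1 Lindahl Equilibrium with Caps

Without caps on the candidates, Lindahl equilibrium amounts to maximizing Nash welfare (Fain et al. 2016). Kroer and Peters (2026) gave a convex program for the capped case, and Goel et al. (2026) showed that Nash core solutions optimize it. Both papers raised the question of whether utilities are unique. We use the answer in the following form.

**Lemma 6** (Aktaş and Kroer 2026, Theorem 3.5 and Corollary B.4). *All Nash core solutions of an ample election give the same utility vector.*

These papers study the proportional refinement itself. Theorem 4 shows that its uniqueness property characterizes it among all sharing rules. For integral committees, Becker et al. (2026) proved that the core is non-empty, using payments that maximize a harmonic entropy.

#### 1.5.2 Participation and Manipulation

Gaining by not voting is the no-show paradox of Fishburn and Brams (1983). Without caps, the Nash product rule always rewards a donor for contributing (Brandl et al. 2022). Theorem 2 shows that the Nash core loses this guarantee, and determines exactly how much is lost.

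We borrow the multiplicative measure of gain from work on incentive ratios. In particular, Aziz et al. (2026) show that misreporting can at most double a voter's utility under the Nash product rule.

#### 1.5.3 Claims Problems

Formally, a sharing rule is a rule for dividing an estate among claimants (O'Neill 1982; Thomson 2003). Equal shares and equal discounts are known there as constrained equal awards and constrained equal losses. The former is also the form of division used by the Method of Equal Shares (Peters and Skowron 2020).

Classical characterizations of proportional division impose axioms on the division itself, such as immunity to merging and splitting claims (O'Neill 1982; Chun 1988). Conditions 2–4 of Corollary 5 concern only the committees that are elected.

### 1.6 Roadmap

Section 2 proves Proposition 1 and sets up our constructions. Section 3 treats the Nash core, and Section 4 treats all other sharing rules.

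## 2 Equilibria of a Sharing Rule

### 2.1 Core Membership and Existence

Both arguments are of the standard kind for Lindahl equilibria.

*Proof of Proposition 1.* Let $x$ be an equilibrium. For $c\in A_v$ we have $\pi_{vc}\le\alpha_v$, with equality unless $x_c=1$. Hence every committee $y$ satisfies
$$\sum_{c\in A_v}\pi_{vc}(y_c-x_c)\ge\alpha_v\bigl(u_v(y)-u_v(x)\bigr).$$
A voter who strictly prefers $y$ would therefore pay more than $b$ for it. The prices of each candidate sum to at most one. So if all members of $S$ strictly prefer $y$, then $\|y\|_1>b|S|$.

For existence, fix $0<\delta<\min\{1,b/m\}$ and let $q_v=\sum_{c\in A_v}\pi_{vc}x_c$. This is continuous in $(\alpha,x)$. On $[\delta,2]^n\times[0,1]^m$, consider the map
$$\alpha_v\mapsto\alpha_v+b-q_v,\qquad x_c\mapsto x_c+\alpha(N_c)-1,$$
with each coordinate truncated to its interval. By Brouwer's theorem it has a fixed point, which satisfies the selection condition.

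If $\alpha_v=\delta$, then $q_v\ge b>m\delta$, which is impossible. Thus $q_v\le b$ for all $v$, and $\|x\|_1=\sum_vq_v\le k$. If $\alpha_v=2$, then all of $A_v$ is fully selected, contradicting $|A_v|>k$. Every bid is therefore interior, and $q_v=b$ for all $v$. ∎

### 2.2 Blocs and Families

Our constructions partition the voters into *blocs*. A *family* is specified by a number of voters from each bloc. For every way of picking that many voters from each bloc, the family contains $k+1$ candidates approved by exactly the picked voters. Candidates outside families are called *single*.

The *amount* of a family is the sum of $x_c$ over its candidates. When we construct an equilibrium, we spread each amount evenly over the family. Any amount up to $k$ is then feasible, and members of a bloc with equal bids pay equally.

**Lemma 7.** *In any $\sigma$-equilibrium with committee size at most $k$:*

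1. *each family candidate has total bid at most one, and if it is funded, its total bid is one and each supporter pays her bid per unit;*
2. *if the members of a bloc approve only family candidates, their bids are equal.*

*Proof.* A total bid above one would force all $k+1$ copies to be fully selected. This gives part 1.

For part 2, suppose $\alpha_v>\alpha_{v'}$ within the bloc. Every funded candidate approved by $v'$ is also approved by $v$, since otherwise replacing $v'$ by $v$ would give a family candidate with total bid above one. By part 1, $v$ then spends strictly more than $v'$, although their budgets are equal. ∎

## 3 Withdrawal in the Nash Core

The two subsections below prove the two halves of Theorem 2.

### 3.1 The Upper Bound

Let $\alpha,w$ be the bids and weights of $x$, and let $\alpha',w'$ be those of $x'$. Define
$$p_c=\alpha(N_c\cap M),\qquad S_c=\alpha(N_c\setminus M),\qquad S'_c=\alpha'(N_c\setminus M).$$
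Sums over $c$ below range over the candidates with $S_c>0$. All other candidates have $x'_c=0$.

We evaluate $b\sum_{v\notin M}\alpha'_v/\alpha_v$ twice, using the budget equations of $x$ and of $x'$. By Cauchy–Schwarz and the identity $w'_cx'_cS'_c=x'_c$,
$$\sum_cw_cx_cS'_c=\sum_cw'_cx'_c\sum_{v\in N_c\setminus M}\frac{(\alpha'_v)^2}{\alpha_v}\ \ge\ \sum_cw'_cx'_c\frac{(S'_c)^2}{S_c}=\sum_cx'_c\frac{S'_c}{S_c}.$$
The remaining voters spend the same total in both elections, so $\sum_cw_cx_cS_c=\sum_cx'_c$. Subtracting gives
$$\sum_c\bigl(x'_c-w_cx_cS_c\bigr)\Bigl(\frac{S'_c}{S_c}-1\Bigr)\le0.\tag{1}$$

We claim that each term satisfies
$$\bigl(x'_c-w_cx_cS_c\bigr)\Bigl(\frac{S'_c}{S_c}-1\Bigr)\ \ge\ p_c\Bigl(x'_c-\frac54x_c\Bigr).\tag{2}$$
Drop the subscript and put $t=p+S$. For fixed bids, both sides are affine in $(x,x')$. It is therefore enough to check the corners of $[0,1]^2$ that the selection conditions allow.

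- At $(0,0)$, both sides vanish.
- At $(0,1)$, we have $S\le t\le1\le S'$. The left side is $(S'-S)/S\ge p/S\ge p$.
- At $(1,0)$, we have $S'\le1\le t$ and $w=1/t$. The left side is $(S-S')/t\ge-p/t\ge-p$.
- At $(1,1)$, we have $S'\ge1$, $t\geq 1$ and $w=1/t$. The left side is
$$\frac pt\Bigl(\frac{S'}S-1\Bigr)\ge p\,w(w-1)\ge-\frac p4.$$

This proves (2). Summing it and applying (1), we obtain
$$\sum_{i\in M}\alpha_iu_i(x')=\sum_c p_cx'_c\le\frac54\sum_cp_cx_c\le\frac54\sum_{i\in M}\alpha_iu_i(x),$$
so some $i\in M$ has $u_i(x')\le\frac54u_i(x)$. ∎

### 3.2 Tightness

The last corner suggests that the withdrawing voter should spend her budget on candidates of weight about $\frac12$.

Fix an odd $g\ge3$. The voters are $i$, a bloc $J$ of size $2g+3$ arranged in a cycle, and a bloc $G$ of size $g+2$. Let $k=n=3g+6$. The candidates are:

- $X$: for each arc of $g+1$ consecutive members of $J$, a single candidate approved by that arc and by $i$;
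- $Y$: $(g+5)/2$ single candidates approved by all of $G$;
- $O$: the family with one member of $J$ and $g-1$ members of $G$;
- $T$: the family with $i$ and $g$ members of $G$.

This election is ample.

*With $i$.* Let $i$ and the members of $G$ bid $\frac1{g+1}$, and let the members of $J$ bid $\frac2{g+1}$. Total bids exceed one on $X$ and $Y$, and equal one on $O$ and $T$. Select all of $X$ and $Y$, and amount $(g+1)/2$ of $O$.

Voter $i$ pays $\frac1{2g+3}$ for each candidate in $X$, for a total of one. Bloc $J$ pays $2g+2$ for $X$ and $1$ for $O$. Bloc $G$ pays $(g+5)/2$ for $Y$ and $(g-1)/2$ for $O$. All budgets balance, so this is a Nash core solution with $u_i=2g+3$. By Lemma 6, every solution gives $i$ this utility.

*Without $i$.* Let the members of $J$ bid $\frac1{g+1}$ and those of $G$ bid $\frac1g$, and call these bids $\alpha'$. Total bids equal one on $X$ and $T$, exceed one on $Y$, and are below one on $O$. Selecting all of $X$ and $Y$, and amount $(g-1)/2$ of $T$, balances all budgets. Call this solution $x'$.

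Any other solution $x''$ has the same size as $x'$, and by Lemma 6 it gives the same utilities to $J\cup G$. Hence
$$\sum_{c\in C}\bigl(\alpha'(N_c\setminus\{i\})-1\bigr)(x''_c-x'_c)=0.$$
No term is positive, so $x''$ also selects all of $Y$ and none of $O$. The rest of $x''$ lies in $X\cup T=A_i$. Therefore $u_i(x'')=3g+5-\frac{g+5}2=\frac{5g+5}2$.

Withdrawal thus multiplies the utility of $i$ by $\frac{5g+5}{4g+6}$, which tends to $\frac54$. This completes the proof of Theorem 2. ∎

## 4 Non-Proportional Sharing Rules

### 4.1 A Share That Moves the Wrong Way

Under proportional sharing, a voter whose bid grows at a slower relative rate than all the others pays a smaller share. Every non-proportional rule reverses this somewhere. Let $e_1$ be the first unit vector.

**Lemma 8.** *If $\sigma$ is not proportional, then there are $a\in(0,1)^r$ with $\sum_ja_j>1$, numbers $\theta\in(0,a_1)$ and $\zeta>0$, and a rational $\mu>0$ with $a_j+2\mu<1$ for all $j$, such that*
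$$\sigma_1\bigl(a+s(a-\theta e_1)\bigr)\ge\sigma_1(a)+\zeta s\qquad\text{for all }s\in[0,\mu].$$

*Proof.* By continuity and anonymity, there is $a^*\in(0,1)^r$ with sum $t>1$ and $\sigma_1(a^*)>a^*_1/t$. For $\theta\in(0,a^*_1)$, put
$$z(\lambda)=\theta e_1+\lambda(a^*-\theta e_1),\qquad\lambda_0=\frac{1-\theta}{t-\theta}<1.$$
The coordinates of $z(\lambda_0)$ sum to one. So $\sigma_1(z(\lambda_0))=z_1(\lambda_0)$, which tends to $a^*_1/t$ as $\theta\to0$. Fix $\theta$ small enough that $\sigma_1(z(\lambda_0))<\sigma_1(z(1))$.

Choose $\lambda_1\in(\lambda_0,1)$ and $\zeta'>0$ such that $\sigma_1(z(\lambda))-\zeta'\lambda$ is smaller at $\lambda_1$ than at $1$. Let $\lambda^*<1$ minimize this function on $[\lambda_1,1]$, and set $a=z(\lambda^*)$. Since $a+s(a-\theta e_1)=z(\lambda^*(1+s))$, the claim holds with $\zeta=\zeta'\lambda^*$ and any sufficiently small rational $\mu$. ∎

Both constructions below contain the same *base*. It consists of:

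- blocs $V_1,\dots,V_r$ of $H$ voters each;
- $H$ single *joint candidates*, the $h$-th approved by the $h$-th voter of every $V_j$;
- for each $j$, a number $f_j$ of single *bloc candidates*, approved by all of $V_j$.

Suppose all members of $V_j$ bid $z_j$, where $\sum_jz_j>1$ and $Hz_j>1$. Then the base is fully selected, and each member of $V_j$ pays $\sigma_j(z)+f_j/H$ for it.

### 4.2 Unbounded Gain from Withdrawal

For Theorem 3 we must control every equilibrium. This is where monotonicity is used.

**Lemma 9.** *Let $\sigma$ be monotone, and let $z,z'$ be bid vectors with sums at least one. If $z'_j\le z_j$ for $j\in Q$ and $z'_j\ge z_j$ for $j\notin Q$, then $\sum_{j\in Q}\sigma_j(z')\le\sum_{j\in Q}\sigma_j(z)$.*

*Proof.* First raise the bids outside $Q$ one at a time, which raises no share in $Q$. Then lower the bids in $Q$ one at a time, which lowers no share outside $Q$. The total bid stays at least one throughout. ∎

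The idea of the construction is as follows. Without $i$, bloc $V_1$ spends its leftover money on candidates that $i$ approves. When $i$ joins, she lowers the bids of a partner bloc $P$. This lets the bids of all the $V_j$ rise, roughly in the direction of Lemma 8. The joint candidates then use up the leftover money of $V_1$, and $i$ loses far more than her own budget can buy.

*Proof of Theorem 3.* Take $a,\theta,\zeta,\mu$ from Lemma 8, and let $D$ be a large integer. Constants in $O(\cdot)$ depend only on $r,a,\theta,\mu$.

**Parameters.** Put
$$d_0=\lfloor D\theta\rfloor,\qquad d_1=\lceil Da_1\rceil,\qquad d_j=\lfloor Da_j\rfloor\ \ (j\ge2),\qquad\gamma=\tfrac12\zeta D^{-3}.$$
By Lemma 8 and uniform continuity, there is a rational vector $\tilde a$ with $\sum_j\tilde a_j>1$ and $|\tilde a_j-a_j|\le1/D$ such that
$$\sigma_1\bigl(\tilde a+s(a-\theta e_1)\bigr)\ge\sigma_1(\tilde a)+\gamma\qquad\text{for all }s\in[D^{-3},\mu].\tag{3}$$

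Choose $H$ so large that $H\gamma>D^2+1$ and, for all $j$, $H\tilde a_j>1$ and $H(1-\sigma_j(\tilde a))>D^2$. Then choose the $f_j$ so that the *leftovers* $R_j=H(1-\sigma_j(\tilde a))-f_j$ satisfy
$$R_1\in(D^2,D^2+1],\qquad R_j\in(0,1]\ \ (j\ge2).$$

**The election.** Add to the base a voter $i$, blocs $P$ and $Z$, and the following families. Here $F$ is a positive integer that makes the last column integral.

| Family | Voters outside $P\cup Z$ | From $P$ | From $Z$ |
|---|---|---|---|
| $L_1$ | $i$ and one of $V_1$ | $d_1$ | $F(1-\tilde a_1-\mu d_1/D)$ |
| $L_j$, $j\ge2$ | one of $V_j$ | $d_j$ | $F(1-\tilde a_j-\mu d_j/D)$ |
| $T$ | $i$ | $d_0$ | $F(1-\mu d_0/D)$ |
| $O$ | none | $0$ | $F$ |

Let
$$|P|=\Bigl\lceil(D^2+r+1)\max_{1\le j\le r}\frac{\mu d_j}{D\tilde a_j}\Bigr\rceil=\mu D^2+O(D).$$
For large $D$, this exceeds every $d_j$, and all entries of the table are non-negative.

Fix $\kappa>0$ such that every family other than $O$ takes at most $(1-\kappa)F$ voters from $Z$. Choose $|Z|\ge F$ so that $\kappa|Z|$ exceeds the number of voters outside $Z$. Set $k=n$. The election is ample.

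Consider any equilibrium in either of two cases:

- $i$ is present. Then $b=1$, and we put $\varepsilon=\alpha_i$.
- $i$ is absent and the committee size is $k-1$ or $k$. Then $1\le b\le\frac n{n-1}$, and we put $\varepsilon=0$.

**Step 1: upper bounds on bids.** By Lemma 7, the members of $Z$ have a common bid, and family $O$ shows that it is at most $1/F$. Suppose it is smaller. Then $O$ is unfunded, so $Z$ pays at most a $1-\kappa$ fraction of anything it buys. The other voters would have to pay at least $\kappa b|Z|$, which exceeds their total budget. So the members of $Z$ bid exactly $1/F$.

Write the common bid in $P$ as $(\mu-s)/D$, where $s<\mu$. Applying Lemma 7 to $T$ gives
$$\varepsilon\le sd_0/D,\qquad\text{with equality if $T$ is funded.}\tag{4}$$
In particular, $s\ge0$ and $\varepsilon\le\theta s$.

Applying Lemma 7 to $L_j$ shows that each $v\in V_j$ has $\alpha_v\le h_j$, where
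$$h_1=\tilde a_1+sd_1/D-\varepsilon,\qquad h_j=\tilde a_j+sd_j/D\ \ (j\ge2).$$
Moreover, $\alpha_v=h_j$ if $v$ pays for any candidate in $L_j$. By the choice of the $d_j$,
$$h_1\ge\tilde a_1+s(a_1-\theta)\ge\tilde a_1,\qquad\tilde a_j\le h_j\le\tilde a_j+sa_j\ \ (j\ge2).\tag{5}$$

**Step 2: lower bounds on bids.** Let $Q$ be the set of voters who belong to some $V_j$ and bid less than $\tilde a_j$. By (5), they pay only for base candidates.

Compare the equilibrium with the reference bids, at which all of $V_j$ bid $\tilde a_j$. By Lemma 9, $Q$ pays in total no more for any base candidate than it would at the reference bids. At those bids, a member of $V_j$ pays $1-R_j/H<b$ for the whole base. A non-empty $Q$ could not exhaust its budget, so $Q=\emptyset$.

It follows that the base is fully selected. The total that $V_1,\dots,V_r$ spend on $L_1,\dots,L_r$ is therefore
$$R=\sum_jR_j+(b-1)rH\in(D^2,\ D^2+r+1].\tag{6}$$
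For each unit of money that $V_j$ spends on $L_j$, bloc $P$ spends
$$\frac{d_j(\mu-s)}{Dh_j}.\tag{7}$$

**Step 3: without $i$, her utility exceeds $D^2$.** Suppose $s>0$. Then $T$ is unfunded by (4), and the quantity (7) is less than $\mu d_j/(D\tilde a_j)$. By (6) and the choice of $|P|$, bloc $P$ spends less than $|P|$. This contradicts its budget equations.

So $s=0$, and by Steps 1 and 2 every member of $V_j$ bids exactly $\tilde a_j$. Bloc $V_1$ then spends at least $R_1>D^2$ on $L_1$. Voter $i$ approves all of $L_1$, so her utility exceeds $D^2$.

**Step 4: with $i$, family $L_1$ is unfunded.** Let $u$ be the utility of $i$. She approves only family candidates, so her budget equation reads $\varepsilon u=1$.

The amount of $L_1$ is at most $R/\tilde a_1=O(D^2)$. Bloc $P$ and voter $i$ together pay $\mu d_0/D$ per unit of $T$, so the amount of $T$ is also $O(D^2)$. Hence, for large $D$,
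$$s\ge\varepsilon=1/u\ge D^{-3}.$$

Suppose some $v\in V_1$ pays for $L_1$, so that $\alpha_v=h_1$. By (5), Lemma 9 and (3), she pays at least $\sigma_1(\tilde a)+\gamma$ for her joint candidate. Nobody in $V_1$ bids more than she does, so by Lemma 9 and anonymity she pays at least $1/H$ for each of her bloc candidates. Her total payment is at least
$$\sigma_1(\tilde a)+\gamma+f_1/H=1+\gamma-R_1/H>1,$$
a contradiction.

**Step 5: with $i$, her utility is $O(D)$.** By Step 4, the amount of $T$ is $u>0$. Equality holds in (4), so $s=O(1/u)$.

All of $R$ is spent by blocs $V_j$ with $j\ge2$. For these, (7) is at least
$$\frac{(a_j-1/D)(\mu-s)}{a_j+1/D+sa_j}\ge\mu-O(s+1/D).$$
Hence the money that $P$ has left for $T$ is at most
$$|P|-R\bigl(\mu-O(s+1/D)\bigr)=O(D+D^2s).$$
Since $P$ and $i$ together pay $u\mu d_0/D$ for $T$, we obtain $u=O(D+D^2/u)$. Therefore $u=O(D)$.

Steps 3 and 5 hold in every equilibrium, and their ratio exceeds $\Gamma$ for large $D$. ∎

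The same election shows that misreporting is unboundedly profitable under these rules. Add $k+1$ candidates that nobody approves. If $i$ reports exactly these, she spends her budget on them, and the rest of the committee is an equilibrium of $\mathcal E-i$.

### 4.3 Non-Uniqueness of Utilities

For Theorem 4 we only have to exhibit two equilibria, so monotonicity is not needed. Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

**Lemma 10.** *If $\sigma$ is not proportional, then there are rational $a,a'\in(0,1)^r$ with $\sum_ja_j>1$, and an integer $K\ge1$, with the following properties. Put $\Delta=a'-a$ and $g=\sigma(a')-\sigma(a)$. Then $\Delta_j>0$ and $a_j+(K+1)\Delta_j<1$ for all $j$, and*
$$K\sum_jg_j^-\frac{\Delta_j}{a'_j}>(K+1)\sum_jg_j^+\frac{\Delta_j}{a_j}.\tag{8}$$

*Proof.* With the data of Lemma 8 and a small $s>0$, take $a'=a+s(a-\theta e_1)$ and $K=\lfloor\mu/s\rfloor-1$. The conditions on $\Delta$ hold because $0<\Delta_j\le sa_j$.

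Let $\bar g=\sum_jg_j^+=\sum_jg_j^-$. Since $g_1\ge\zeta s>0$, the left side of (8) minus the right side equals
$$\frac{K\bar gs}{1+s}-(K+1)s\Bigl(\bar g-\frac{\theta g_1}{a_1}\Bigr)\ \ge\ (K+1)s\Bigl[\frac{\theta\zeta s}{a_1}-\bar g\Bigl(s+\frac1{K+1}\Bigr)\Bigr].$$
As $s\to0$, we have $1/(K+1)=O(s)$, and $\bar g\to0$ by continuity. So the bracket is positive for small $s$. All the required inequalities are strict, so they persist when we fix $K$ and move $a,a'$ to nearby rational points. ∎

*Proof of Theorem 4.* Take $a,a',K$ from Lemma 10. Let $D\ge\Gamma(K+1)$ be a common denominator of $a$ and $a'$. Start from the base with $H$ large and
$$f_j=\bigl\lfloor H\bigl(1-\max\{\sigma_j(a),\sigma_j(a')\}\bigr)\bigr\rfloor.$$
Add a voter $i$ and blocs $P$ and $Z$, whose sizes are chosen below, and set $k=n$. We use two systems of bids.

| | $V_j$ | $P$ | $Z$ | $i$ |
|---|---|---|---|---|
| $\alpha$ | $a_j$ | $(K+1)/D$ | $1/D$ | $1/D$ |
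| $\alpha'$ | $a'_j$ | $K/D$ | $1/D$ | $\Gamma/D$ |

The families, and their total bids under each system, are as follows.

| Family | Voters outside $P\cup Z$ | From $P$ | From $Z$ | Under $\alpha$ | Under $\alpha'$ |
|---|---|---|---|---|---|
| $L_j$ | one of $V_j$ | $D\Delta_j$ | $D(1-a_j-(K+1)\Delta_j)$ | $1$ | $1$ |
| $T$ | $i$ | $\Gamma-1$ | $D-1-(\Gamma-1)(K+1)$ | $1$ | $1$ |
| $O_j$ | one of $V_j$ | $0$ | $D(1-a'_j)$ | $<1$ | $1$ |
| $O_P$ | none | $1$ | $D-K-1$ | $1$ | $<1$ |
| $O_Z$ | none | $0$ | $D$ | $1$ | $1$ |

Under both systems the base is fully selected. It leaves bloc $V_j$ with non-negative leftovers
$$R_j=Hg_j^++O(1)\ \text{ under }\alpha,\qquad R'_j=Hg_j^-+O(1)\ \text{ under }\alpha',$$
where $O(1)$ refers to $H\to\infty$. Define
$$Y=(K+1)\sum_jR_j\frac{\Delta_j}{a_j}+(\Gamma-1)(K+1),\qquad Y'=K\sum_jR'_j\frac{\Delta_j}{a'_j}.$$
By (8), $Y'-Y\to\infty$. Fix $H$ so large that $\lfloor Y'\rfloor\ge\max\{Y,D\}$, and let $|P|=\lfloor Y'\rfloor$.

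*The equilibrium $x$, with bids $\alpha$.* Select amount $R_j/a_j$ of $L_j$ and amount $D$ of $T$. This exhausts the budgets of $i$ and of every $V_j$, and it costs $P$ exactly $Y\le|P|$. Select enough of $O_P$ to exhaust the budget of $P$.

*The equilibrium $x'$, with bids $\alpha'$.* For $\tau\in[0,1]$, select amount $\tau R'_j/a'_j$ of $L_j$, amount $(1-\tau)R'_j/a'_j$ of $O_j$, and amount $D/\Gamma$ of $T$. This exhausts the budgets of $i$ and of every $V_j$. It costs $P$
$$\tau Y'+K(\Gamma-1)/\Gamma.$$
This cost is at most $Y\le|P|$ at $\tau=0$, and at least $|P|$ at $\tau=1$. Choose $\tau$ to make it equal to $|P|$.

The payments of $Z$ so far do not depend on $|Z|$. Choose $|Z|\ge D$ large enough to cover them in both cases, and let $Z$ spend the rest on $O_Z$.

All budgets now balance, and the second table verifies the selection condition. The election is ample, and $u_i(x)=D=\Gamma\,u_i(x')$. ∎

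### 4.4 The Characterization

*Proof of Corollary 5.* Equilibrium bids in ample elections are at most one. So if $\sigma$ is proportional, its equilibria in these elections are exactly the Nash core solutions. Condition 1 therefore implies 3 by Theorem 2, and implies 4 by Lemma 6.

Selections exist by Proposition 1, so 3 implies 2. Theorem 3 shows that 2 implies 1, and Theorem 4 shows that 4 implies 1. Only Theorem 3 uses monotonicity. ∎

## 5 Conclusions and Future Directions

Every sharing rule gives core committees, but on ample elections only proportional sharing determines the voters' utilities. Among monotone rules, it is also the only one that bounds the gain from withdrawal, and its bound is exactly $5/4$. Three questions remain.

- **Non-monotone rules.** Theorem 4 does not need monotonicity, while our proof of Theorem 3 does. Can some non-monotone rule have a selection with a finite withdrawal ratio?
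- **Selections beyond sharing rules.** A sharing rule sees only the bids on one candidate. Can a selection of Lindahl equilibria that uses the whole profile achieve a withdrawal ratio below $5/4$?
- **Growth rates.** Theorem 3 does not bound the size of its elections. For a specific rule such as equal shares, how fast does the worst gain grow with the number of voters?
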